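# Exact Consistency Thresholds for Reinforced Multicategory Convex Losses

Claude

*Autonomous unpublished manuscript*

The reinforced multicategory hinge loss is Fisher consistent exactly when its combining weight is at most 1/2. In this article, we give a necessary and sufficient condition for every reinforced loss built from two nonnegative convex functions, with no assumption of smoothness or monotonicity. The condition is explicit and one-dimensional for any number of classes. It also determines, for each $m$, whether the $m$ highest scores always include a Bayes class. For hinge components with an arbitrary margin, we compute the exact worst-case excess error beyond the threshold. For a cost-weighted form of the reinforced hinge loss, we find the threshold of every cost matrix.

**Key Words:** Classification calibration; Convex loss; Fisher consistency; Multicategory SVM; Unequal costs.

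## 1. INTRODUCTION

Large-margin classifiers replace the misclassification error by a convex loss that is easier to minimize. A basic requirement on such a loss is Fisher consistency: minimizing its expectation should recover the Bayes rule. For two classes there is a simple test. A convex margin loss is Fisher consistent if and only if it has a negative derivative at zero (Bartlett, Jordan, and McAuliffe 2006).

With $k\ge3$ classes, several natural extensions of the support vector machine (SVM) are inconsistent (Zhang 2004; Liu 2007; Tewari and Bartlett 2007). The loss of Lee, Lin, and Wahba (2004), which penalizes the scores of the wrong classes, is an exception. Liu and Yuan (2011) reinforced it with a term of weight $\gamma$ that rewards the score of the true class. They proved that the reinforced hinge loss is Fisher consistent if and only if $\gamma\le1/2$. Zhang et al. (2016) carried this loss over to the angle-based framework, and Doğan, Glasmachers, and Igel (2016) placed it in a common template for multicategory SVMs.

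For other components, the available tests are sufficient conditions that rely on differentiability. Zhang (2004) treated the wrong-class term alone; see also Ávila Pires and Szepesvári (2016) and, for unequal costs, Yang, Guo, and Chang (2020). Zou, Zhu, and Hastie (2008) and Zhang and Liu (2014) treated the true-class term alone. Zhang and Liu (2013) combined the two terms for the large-margin unified family. Wang and Scott (2024) and Khurana et al. (2025) studied broader classes of differentiable losses. Tewari and Bartlett (2007) gave a geometric characterization for general losses, which has to be verified separately for each loss. They also showed by example that a kink away from zero can destroy consistency. To our knowledge, no explicit criterion is available that tells which kinks of a reinforced loss are harmful.

In this article, we provide that criterion for all convex components. We prove it for a hierarchy of properties whose first level is Fisher consistency, so that it also describes what an inconsistent loss still learns. For the reinforced hinge loss, the threshold 1/2 is the first member of the sequence $1/2,2/3,3/4,\ldots$, and the worst-case excess error is $[2\gamma-1]_+$. The margin $k-1$ used by Liu and Yuan (2011) can be replaced by any number greater than $(k-2)/2$, and by no other positive number when $\gamma>0$. We then allow unequal costs, where the loss is no longer symmetric in the classes.

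Section 2.1 defines the losses, and Section 2.2 states the results for equal costs. Unequal costs are treated in Section 3. Section 4 contains examples and Section 5 some remarks. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 REINFORCED CONVEX LOSSES

Let $Y\in\{1,\ldots,k\}$ with $k\ge3$. We fix an input $\mathbf x$, write $P_j=P(Y=j\mid\mathbf x)$ and $\mathbf P=(P_1,\ldots,P_k)$, and omit $\mathbf x$ from the notation. A *Bayes class* is a class that maximizes $P_j$. Score vectors range over
$$\mathcal H=\Big\{\mathbf f\in\mathbb R^k:\ \sum_j f_j=0\Big\}.$$
The inner products used by angle-based classifiers range over the same set, so our results apply to them as well.

Given convex functions $\phi,\psi:\mathbb R\to[0,\infty)$, the *reinforced convex loss* is
$$V(\mathbf f,y)=\phi(f_y)+\sum_{j\ne y}\psi(f_j),\qquad \mathbf f\in\mathcal H. \tag{2.1}$$
Its conditional risk is $W(\mathbf f)=\sum_yP_yV(\mathbf f,y)$. The leading example is the hinge pair
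$$\phi(t)=\gamma[a-t]_+,\qquad \psi(t)=(1-\gamma)[1+t]_+,\qquad a>0,\quad 0\le\gamma\le1. \tag{2.2}$$
The choice $a=k-1$ gives the loss of Liu and Yuan (2011).

Throughout, $1\le m\le k-2$. A set $S$ of $m$ classes is a *top-$m$ set* of $\mathbf f$ if $f_j\ge f_l$ whenever $j\in S$ and $l\notin S$. Let $\mathcal B$ be the closed set of all $\mathbf f\in\mathcal H$ that have a top-$m$ set containing no Bayes class.

**Definition 1.** The loss is *$m$-consistent at $\mathbf P$* if $\inf_{\mathcal B}W>\inf_{\mathcal H}W$, where $\inf\emptyset=\infty$. It is *$m$-consistent* if this holds at every $\mathbf P$. *Fisher consistent* means 1-consistent.

For $m=1$, this is the form of Fisher consistency used by Zhang (2004) and Tewari and Bartlett (2007), which does not presume that a minimizer exists. For the piecewise linear losses (2.2), it says precisely that every minimizer attains its largest score only at Bayes classes. For larger $m$, it guarantees that the $m$ highest scores form a short list containing a Bayes class. This asks less than top-$m$ calibration (Yang and Koyejo 2020), where the list must consist of the $m$ most probable classes.

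### 2.2 FISHER CONSISTENCY

We write $h'_-$ and $h'_+$ for the one-sided derivatives of a convex function $h$. A *kink* is a point at which $\phi$ or $\psi$ is not differentiable. Put
$$r_m(t)=-\frac{(m+1)t}{k-m-1},\qquad G_m(t)=\phi(t)+m\psi(t)+(k-m-1)\psi(r_m(t)).$$
Let $\mathbf v_m(t)\in\mathcal H$ have its first $m+1$ entries equal to $t$ and the others equal to $r_m(t)$. Then $G_m(t)=V(\mathbf v_m(t),1)$. We use these three definitions for $m=0$ too.

**Theorem 1.** *The loss (2.1) is $m$-consistent if and only if the following three conditions hold.*

- **(C1)** *Zero is not a kink, and $\phi'(0)<\psi'(0)$.*
- **(C2)** *Every kink $t>0$ satisfies $\phi'_-(t)+m\psi'_-(t)\ge(m+1)\psi'_+(r_m(t))$.*
- **(C3)** *$\inf_tG_m(t)>\inf_tG_0(t)$.*

*Moreover, it is $m$-consistent at every $\mathbf P$ with positive entries if and only if (C1) and (C2) hold.*

Condition (C1) is the analogue of the binary test. Condition (C2) forbids a positive kink exactly where the left derivative of $G_m$ is negative. Kinks at negative points are harmless. Condition (C3) matters only when some class probabilities vanish, and it fails, for instance, when $\psi$ is constant.

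Thus Fisher consistency is governed by the single function
$$G_1(t)=\phi(t)+\psi(t)+(k-2)\,\psi\Big(\frac{-2t}{k-2}\Big),$$
together with the comparison with $G_0$ in (C3). This function is the conditional risk along $\mathbf v_1(t)$ when $\mathbf P=(1/2,1/2,0,\ldots,0)$. That distribution is the extreme case in the proof of Liu and Yuan (2011), and Theorem 1 shows that it locates the harmful kinks of every convex pair. The observation that kinks cause inconsistency by producing tied scores goes back to Tewari and Bartlett (2007).

For the usual kinds of components, (C3) is automatic and we can read off the admissible weights.

**Corollary 1.** *Let $\ell_1,\ell_2$ be nonnegative convex functions that are differentiable at zero, with $\ell_1$ nonincreasing and $\ell_2'(0)>0$. Let $\phi=\gamma\ell_1$ and $\psi=(1-\gamma)\ell_2$ with $0<\gamma<1$. Then (2.1) is $m$-consistent if and only if every kink $t>0$ satisfies*
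$$\frac{\gamma}{1-\gamma}\,|\ell'_{1,-}(t)|\ \le\ m\,\ell'_{2,-}(t)-(m+1)\,\ell'_{2,+}(r_m(t)). \tag{2.3}$$
*The hinge pair (2.2) with $0<\gamma\le1$ is $m$-consistent if and only if*
$$(m+1)(a+1)>k\qquad\text{and}\qquad\gamma\le\frac m{m+1}. \tag{2.4}$$

Setting $m=1$ and $a=k-1$ in (2.4) recovers the threshold in Theorems 1 and 2 of Liu and Yuan (2011).

We next measure the damage when (2.4) fails. Let $D_m$ be the supremum of
$$\max_jP_j-\max_{j\in S}P_j$$
over all $\mathbf P$, all minimizers $\mathbf f$ of $W$, and all top-$m$ sets $S$ of $\mathbf f$. Thus $D_1$ is the largest amount by which the error rate of a population minimizer can exceed the Bayes error.

**Theorem 2.** *For the hinge pair (2.2), with $N=\lceil k/(a+1)\rceil$,*
$$D_m=\begin{cases}[(m+1)\gamma-m]_+, & \text{if } (m+1)(a+1)>k,\\[4pt] \dfrac{\gamma}{1+(N-1)(1-\gamma)}, & \text{if } (m+1)(a+1)\le k.\end{cases}$$

When $D_m>0$, the extremal minimizers in the proof have at least $m+1$ tied top scores. They remain minimizers when the probabilities of the tied classes are permuted. Hence no other deterministic rule for selecting $m$ classes from $\mathbf f$ has a smaller worst case.

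## 3. UNEQUAL COSTS

Let $C_{yj}$ be the cost of predicting $j$ when the true class is $y$. We assume $C_{yy}=0$ and, after scaling, $0<C_{yj}\le1$ for $j\ne y$. Put $c_j=\sum_yP_yC_{yj}$. A Bayes class is now a minimizer of $c_j$. We apply Definition 1 to the loss
$$V_C(\mathbf f,y)=\sum_{j=1}^k\big\{(1-C_{yj})\phi(f_j)+C_{yj}\psi(f_j)\big\}. \tag{3.1}$$
For *equal costs*, meaning $C_{yj}=I(j\ne y)$, this is (2.1). For the hinge pair with $\gamma=0$, it is the cost-weighted loss of Lee, Lin, and Wahba (2004).

Our first result covers all convex pairs and all costs within a prescribed ratio.

**Theorem 3.** *Let $0<\kappa\le1$. The loss (3.1) is $m$-consistent for every cost matrix with off-diagonal entries in $[\kappa,1]$ if and only if (C1) and (C3) hold and every kink $t>0$ satisfies*
$$(m+1-m\kappa)\,\phi'_-(t)+m\kappa\,\psi'_-(t)\ \ge\ (m+1)\,\psi'_+(r_m(t)). \tag{3.2}$$

For the hinge pair, the bound on $\gamma$ in (2.4) becomes $\kappa m/(m+1)$. When $m=1$, we can also determine the threshold of each individual matrix. Define
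$$\Pi(C)=\max_{i,j,l\ \text{distinct}}\ \min\big\{u+w:\ u,w\ge0,\ \ C_{yl}\le uC_{yi}+wC_{yj}\ \text{for all } y\big\}. \tag{3.3}$$
Each inner problem is a feasible linear program in two variables.

**Theorem 4.** *Consider (3.1) with the hinge pair (2.2) and $a>(k-2)/2$. It is Fisher consistent if and only if $\gamma\le1/\Pi(C)$. Furthermore:*

*(i) $\Pi(C)\ge2$, with equality if and only if the off-diagonal entries of each row of $C$ are all equal.*

*(ii) If $C$ is symmetric and satisfies Ptolemy's inequality $C_{yl}C_{ij}\le C_{yi}C_{jl}+C_{yj}C_{il}$ for all indices, as Euclidean distances do, then*
$$\Pi(C)=\max_{i,j,l\ \text{distinct}}\frac{C_{il}+C_{jl}}{C_{ij}}.$$

Liu and Yuan (2011) recommended $\gamma=1/2$ for equal costs. By part (i), this weight is inconsistent for (3.1) as soon as the cost of an error depends on which wrong class is predicted.

## 4. EXAMPLES

### 4.1 HINGE COMPONENTS

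Take $a=k-1$, $k\ge4$, and $\gamma=2/3$. The loss is not Fisher consistent, and $D_1=1/3$. Nevertheless, the two highest scores of a minimizer always include a Bayes class.

The choice $a=1$, $\gamma=1/2$ is the one-versus-rest hinge loss under the sum-to-zero constraint. By (2.4), it is Fisher consistent for $k=3$ and for no larger $k$. For $k\ge4$, Theorem 2 gives $D_1=1/(\lceil k/2\rceil+1)$.

### 4.2 OTHER CONVEX COMPONENTS

Let $\ell_1(t)=[a-t]_+$, $\ell_2(t)=e^t$, and $0<\gamma<1$. By (2.3), the loss is Fisher consistent if and only if
$$\frac{\gamma}{1-\gamma}\le e^a-2e^{-2a/(k-2)}.$$
As $a$ varies, every number in $(0,1)$ occurs as a threshold.

Next let $\ell_1(t)=e^{-t}$ and $\ell_2(t)=[1+t]_++[t-\tau]_+$ with $\tau>(k-2)/2$. The second function is a kinked loss of the kind considered by Tewari and Bartlett (2007). Both $\gamma=0$ and $\gamma=1$ give losses that are 1-consistent at all positive $\mathbf P$. This property fails exactly when $1/(1+e^{-\tau})<\gamma<1$. Therefore the consistency of a reinforced loss cannot be decided by examining its two terms separately.

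### 4.3 ORDERED CLASSES

For the absolute-error cost $C_{yj}=|y-j|/(k-1)$, Theorem 4(ii) gives $\Pi(C)=2k-3$. The cost-weighted reinforced hinge loss is Fisher consistent if and only if $\gamma\le1/(2k-3)$.

## 5. DISCUSSION

We have determined which reinforced convex losses are Fisher consistent and, more generally, which of them keep a Bayes class among their $m$ highest scores. The threshold 1/2 of the reinforced hinge loss is one instance of the slope comparison (C2). The same comparison accounts for the margin, the number of classes, and the length of the list, and its weighted form (3.2) accounts for the spread of the costs.

Theorem 3 treats all convex pairs uniformly over a class of cost matrices, while Theorem 4 treats each matrix for hinge pairs with $a>(k-2)/2$. We do not have an equally explicit criterion for an arbitrary pair together with an arbitrary fixed matrix. Both theorems concern the weighting (3.1), and other ways of introducing costs may have other thresholds. Finally, our results are population statements. They do not identify the best weight for a given sample size or function class.

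## APPENDIX: PROOFS OF THE CONSISTENCY RESULTS

We work with (3.1), which contains (2.1). Put $Q_j=1-c_j\in[0,1]$ and $g(q,t)=q\phi(t)+(1-q)\psi(t)$. Then
$$W(\mathbf f)=\sum_jg(Q_j,f_j),$$
and the Bayes classes are the maximizers of $Q_j$. For equal costs, $Q_j=P_j$. Derivatives of $g$ are taken in $t$, and they are affine in $q$.

We start with the standard Lagrange multiplier condition, whose differentiable form is used by Zhang (2004) and Zou, Zhu, and Hastie (2008).

**Lemma A.1.** *A vector $\mathbf f\in\mathcal H$ minimizes $W$ if and only if there is a multiplier $\theta\in\mathbb R$ with*
$$g'_-(Q_j,f_j)\le\theta\le g'_+(Q_j,f_j),\qquad j=1,\ldots,k. \tag{A.1}$$

**Proof:** At a minimizer, lowering $f_i$ and raising $f_j$ by the same amount cannot decrease $W$. Hence $g'_-(Q_i,f_i)\le g'_+(Q_j,f_j)$ for $i\ne j$. This also holds for $i=j$ by convexity, so $\theta$ exists. Conversely, (A.1) says that $f_j$ minimizes $g(Q_j,t)-\theta t$. Summing over $j$ and using the constraint shows that $\mathbf f$ minimizes $W$. □

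The next three lemmas give sufficiency.

**Lemma A.2.** *Assume (C1). Let $\mathbf f\in\mathcal B$ minimize $W$ with multiplier $\theta$, and let $i$ be a Bayes class. Then $\phi'(0)\le g'(Q_i,0)<\theta$ and $f_i>0$. For the hinge pair (2.2), $f_i\ge a$.*

**Proof:** By (C1), $g'(q,0)$ is strictly decreasing in $q$. If $\mathbf f=\mathbf 0$, then (A.1) makes all $Q_j$ equal, so every class is Bayes and $\mathcal B$ is empty. Thus $\max_jf_j>0$. Since $\mathbf f\in\mathcal B$, this maximum is attained at a non-Bayes class $j$. It follows that
$$\phi'(0)=g'(1,0)\le g'(Q_i,0)<g'(Q_j,0)\le g'_-(Q_j,f_j)\le\theta.$$
Hence $g'_+(Q_i,f_i)\ge\theta>g'(Q_i,0)$, which forces $f_i>0$. For the hinge pair the slope is constant on $[0,a)$, so it forces $f_i\ge a$. □

Put $\rho=1-m\kappa/(m+1)\in(0,1)$. Condition (3.2) can be written as
$$g'_-(\rho,t)\ge\psi'_+(r_m(t)). \tag{A.2}$$

**Lemma A.3.** *Assume (C1), and assume that (A.2) holds at every positive kink. Let the off-diagonal costs lie in $[\kappa,1]$. If $\mathcal B$ contains a minimizer of $W$, then $\min_jQ_j=0$ and (C3) fails.*

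**Proof:** Let $\mathbf f$ be such a minimizer, $\theta$ its multiplier, and $S$ a top-$m$ set with no Bayes class. Label the classes so that class 1 is Bayes. Put
$$s=f_1,\qquad r=r_m(s),\qquad \alpha(t)=\phi(t)-\theta t,\qquad\beta(t)=\psi(t)-\theta t.$$
Lemma A.2 gives $r<0<s$ and $\alpha'(0)<0$.

The $m+1$ classes in $S\cup\{1\}$ have scores at least $s$. Hence some other class $l$ has $f_l\le r$. By (A.1) and convexity,
$$0\le Q_l\,\alpha'_+(r)+(1-Q_l)\,\beta'_+(r). \tag{A.3}$$
Since $\alpha'_+(r)\le\alpha'(0)<0$, we obtain
$$0\le\beta'_+(r)\le\beta'_-(s). \tag{A.4}$$

Consider the affine function
$$L(q)=g'_-(q,s)-\theta=q\,\alpha'_-(s)+(1-q)\,\beta'_-(s).$$
By (A.4), $L(0)\ge0$. For $j\in S$ we have $f_j\ge s$, so (A.1) gives $L(Q_j)\le0$.

We claim that $L(\rho)\ge0$. If $s$ is a kink, (A.2) gives $L(\rho)\ge\beta'_+(r)\ge0$. If $s$ is not a kink, (A.1) gives $L(Q_1)=0\ge L(Q_j)$ for $j\in S$. Since $Q_1>Q_j$, the function $L$ is then nondecreasing, and $L(\rho)\ge L(0)\ge0$. This proves the claim.

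Every row of $C$ has at least $m$ off-diagonal entries in the columns $S\cup\{1\}$. The average of $Q_j$ over these $m+1$ classes is therefore at most $\rho$. As $Q_1$ is strictly larger than the other $m$ values, some $i\in S$ has $0\le Q_i<\rho$. Now
$$0\ge L(Q_i)=(1-Q_i/\rho)\,L(0)+(Q_i/\rho)\,L(\rho),$$
and both terms on the right are nonnegative. Thus $L(0)=\beta'_-(s)=0$. The inequality $L(\rho)\ge0$ then gives $\alpha'_-(s)\ge0$.

By (A.4), $\beta'_+(r)=0$, and so (A.3) yields $Q_l=0$. Moreover, the convex function $\beta$ is constant on $[r,s]$, so it attains its global minimum throughout this interval. Since $\alpha'(0)<0\le\alpha'_-(s)$, the function $\alpha$ attains its global minimum at some $t\in(0,s]$. Both $t$ and $r_m(t)$ lie in $[r,s]$. Replacing $(\phi,\psi)$ by $(\alpha,\beta)$ changes neither $G_m$ nor $G_0$, because the scores sum to zero. Therefore
$$G_m(t)=\min\alpha+(k-1)\min\beta\le\inf G_0,$$
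and (C3) fails. □

**Lemma A.4.** *Assume (C1). Suppose that $\psi$ is not constant, or that the costs are equal and all $P_j>0$. If the loss is not $m$-consistent at $\mathbf P$, then $\mathcal B$ contains a minimizer of $W$.*

**Proof:** The set $\mathcal B$ is closed and nonempty, and $\inf_{\mathcal B}W=\inf_{\mathcal H}W$. It suffices to show that $W(\mathbf f)\to\infty$ as $\|\mathbf f\|\to\infty$ in $\mathcal B$. Along such a sequence, $\max_jf_j\to\infty$ and $\min_jf_j\to-\infty$. Recall that a nonconstant convex function tends to infinity at one end of the line at least.

Suppose first that the costs are equal and all $P_j>0$. Then $W(\mathbf f)\ge(\min_jP_j)\sum_j\{\phi(f_j)+\psi(f_j)\}$. By (C1), one of $\phi$ and $\psi$ is not constant, so $W\to\infty$.

Suppose next that $\psi(t)\to\infty$ as $t\to\infty$. For $\mathbf f\in\mathcal B$, the largest score is attained at a non-Bayes class. Hence $W(\mathbf f)\ge c\,\psi(\max_jf_j)\to\infty$, where $c>0$ is the smallest $c_j$ among the non-Bayes classes.

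In the remaining case, $\psi$ is nonincreasing and not constant, and $\phi'(0)<\psi'(0)\le0$. Both functions then tend to infinity as $t\to-\infty$. So does the term of $W$ belonging to the smallest score. □

The next two lemmas give necessity.

**Lemma A.5.** *Let the costs be equal. If the loss is $m$-consistent at all positive $\mathbf P$, then (C1) holds. If it is $m$-consistent at all $\mathbf P$, then (C3) holds as well.*

**Proof:** Suppose that zero is a kink. Choose $\theta$ strictly between $g'_-(1/k,0)$ and $g'_+(1/k,0)$. By Lemma A.1, $\mathbf 0$ is a minimizer for all $\mathbf P$ near the uniform distribution. If such a $\mathbf P$ has a unique Bayes class, then $\mathbf 0\in\mathcal B$, a contradiction. So zero is not a kink.

Now let $\mathbf P=(p,q,\ldots,q)$ with $p>q\ge0$. Averaging the last $k-1$ scores does not increase $W$, so
$$\inf_{\mathcal H}W=\inf_tW(\mathbf v_0(t)). \tag{A.5}$$
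The convex function $W(\mathbf v_0(t))$ has derivative $(p-q)\{\phi'(0)-\psi'(0)\}$ at zero. If $\phi'(0)\ge\psi'(0)$, its infimum equals its infimum over $t\le0$, where $\mathbf v_0(t)\in\mathcal B$. Taking $q>0$ gives a contradiction. This proves (C1).

Finally take $p=1$ and $q=0$. Then (A.5) reads $\inf_{\mathcal H}W=\inf G_0$. Since $G_m'(0)=\phi'(0)-\psi'(0)<0$, the infimum of $G_m$ may be taken over $t\ge0$. For these $t$ we have $\mathbf v_m(t)\in\mathcal B$ and $W(\mathbf v_m(t))=G_m(t)$. Hence $\inf G_m\ge\inf_{\mathcal B}W>\inf G_0$. □

**Lemma A.6.** *Suppose that (A.2) fails at a kink $t>0$. Let $C_{yj}=\kappa$ for distinct $y,j\le m+1$, and let all other off-diagonal costs be 1. Then there is a positive $\mathbf P$ for which class 1 is the only Bayes class and $\mathbf v_m(t)$ minimizes $W$. The loss is not $m$-consistent at this $\mathbf P$.*

**Proof:** Write $r=r_m(t)$. For $z\in[0,1]$, give probability $z/(m+1)$ to each of the first $m+1$ classes and $q(z)=(1-z)/(k-m-1)$ to each of the others. Then $Q_j=\rho z$ for $j\le m+1$, and $Q_j=q(z)$ otherwise. Let $z_0\in(0,1)$ solve $\rho z_0=q(z_0)$. Since $t$ is a kink and $0<\rho z<1$ on $[z_0,1]$,
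$$g'_-(\rho z,t)<g'_+(\rho z,t),\qquad z\in[z_0,1]. \tag{A.6}$$

Define two relatively open subsets of $[z_0,1]$:
$$U_1=\{z:\ g'_-(\rho z,t)<g'_+(q(z),r)\},\qquad U_2=\{z:\ g'_-(q(z),r)<g'_+(\rho z,t)\}.$$
A point outside both would violate (A.6), so they cover $[z_0,1]$. The failure of (A.2) says that $1\in U_1$. Convexity, $r<t$, and (A.6) give $z_0\in U_2$. By connectedness, $U_1\cap U_2$ is nonempty. Being relatively open, it contains some $z\in(z_0,1)$.

For this $z$, there is a $\theta$ with
$$g'_-(\rho z,t)<\theta<g'_+(\rho z,t),\qquad g'_-(q(z),r)\le\theta\le g'_+(q(z),r).$$
Move a small probability $\epsilon>0$ from class 2 to class 1. This raises $Q_1$ by $\kappa\epsilon$, lowers $Q_2$ by $\kappa\epsilon$, and leaves the other $Q_j$ unchanged. The strict inequalities persist, so $\mathbf v_m(t)$ is a minimizer by Lemma A.1. Since $\rho z>q(z)$, class 1 is the only Bayes class. The top-$m$ set $\{2,\ldots,m+1\}$ omits it. □

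**Proof of Theorems 1 and 3:** Assume (C1), (C3), and (3.2). Then $\psi$ is not constant, for otherwise $G_m=G_0$. If the loss failed to be $m$-consistent at some $\mathbf P$, Lemma A.4 would give a minimizer in $\mathcal B$, and Lemma A.3 would contradict (C3). Conversely, equal costs belong to the class of matrices in Theorem 3, so Lemma A.5 gives (C1) and (C3). Lemma A.6 gives (3.2). This proves Theorem 3.

For $\kappa=1$, the only admissible matrix is that of equal costs, and (3.2) is (C2). This proves the first statement of Theorem 1. For the second, sufficiency follows from Lemmas A.4 and A.3, because $\min_jQ_j=\min_jP_j>0$. Necessity follows from Lemmas A.5 and A.6. □

**Proof of Corollary 1:** Condition (C1) holds because $\phi'(0)\le0<\psi'(0)$. Since $G'_m(0)<0$ and $G_m(t)\to\infty$ as $t\to\infty$, the function $G_m$ attains its minimum at some $t>0$. If (C3) failed, then by (A.5) the vector $\mathbf v_m(t)$ would minimize $W$ for $\mathbf P=(1,0,\ldots,0)$. Applying (A.1) to classes 2 and 1 would give $0<\psi'_-(t)\le\theta\le\phi'_+(t)\le0$. Hence (C3) holds. Condition (C2) rearranges to (2.3).

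For the hinge pair with $0<\gamma<1$, the only positive kink is $a$. The right side of (2.3) equals $m$ if $r_m(a)<-1$, that is, if $(m+1)(a+1)>k$. Otherwise it equals $-1$. This gives (2.4). For $\gamma=1$, the function $\psi$ is constant and (C3) fails. □

The remaining proofs concern the hinge pair, which always satisfies (C1). On the intervals $(-\infty,-1)$, $(-1,a)$, and $(a,\infty)$, the function $g(q,\cdot)$ has the respective slopes
$$-\gamma q,\qquad 1-\gamma-q,\qquad(1-\gamma)(1-q). \tag{A.7}$$
We use the constraint in the form $\sum_j(f_j+1)=k$.

**Proof of Theorem 2:** We first prove the upper bounds. They are trivial for $\gamma=1$, so let $\gamma<1$. Let $\mathbf f$ be a minimizer with multiplier $\theta$, let $S$ be a top-$m$ set, and let class 1 be Bayes. Suppose that $\delta=P_1-\max_{j\in S}P_j>0$. By Lemma A.2, $f_j\ge f_1\ge a$ for all $j\in S$. By (A.1) and (A.7),
$$\theta\le(1-\gamma)(1-P_1),\qquad\text{and}\qquad P_j\ge1-\gamma-\theta\ \text{ whenever } f_j>-1. \tag{A.8}$$

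If $(m+1)(a+1)>k$, the constraint forces $f_l<-1$ for some $l$. Then $\theta=-\gamma P_l\le0$, so $P_j\ge1-\gamma$ for all $j\in S$. Hence $P_1\le1-m(1-\gamma)$ and $\delta\le(m+1)\gamma-m$.

Now let $(m+1)(a+1)\le k$. A class $j\in S$ with $f_j>a$ would give $\theta=(1-\gamma)(1-P_j)>(1-\gamma)(1-P_1)$, contrary to (A.8). So all scores are at most $a$. By the constraint, at least $N$ scores exceed $-1$. By (A.8), each class with a score above $-1$ has $P_j\ge(1-\gamma)P_1$. These classes include $S\cup\{1\}$. Thus $\delta\le\gamma P_1$ and $P_1\{1+(N-1)(1-\gamma)\}\le1$, which gives the second bound.

It remains to attain the bounds when they are positive, now allowing $\gamma=1$. In the first case, take
$$P_1=1-m(1-\gamma),\qquad P_2=\cdots=P_{m+1}=1-\gamma,$$
and let the other probabilities be zero. Then $\mathbf v_m(a)$ satisfies (A.1) with $\theta=0$.

In the second case, $m+1\le N\le k$. Take
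$$P_1=\frac1{1+(N-1)(1-\gamma)},\qquad P_2=\cdots=P_N=(1-\gamma)P_1,$$
and let the other probabilities be zero. Set $f_j=a$ for $j<N$, $f_j=-1$ for $j>N$, and $f_N=k-1-(N-1)(a+1)\in(-1,a]$. This vector lies in $\mathcal H$ and satisfies (A.1) with $\theta=(1-\gamma)(1-P_1)$. If $N=m+1$, then $k=N(a+1)$ and $f_N=a$. So the first $m+1$ scores always equal $a$.

In both cases, $S=\{2,\ldots,m+1\}$ is a top-$m$ set that attains the bound. □

**Proof of Theorem 4:** Write $\Pi=\Pi(C)$. Taking $y=j$ and $y=i$ in (3.3) shows that every feasible pair satisfies
$$u\ge C_{jl}/C_{ji}>0,\qquad w\ge C_{il}/C_{ij}>0. \tag{A.9}$$
Under the assumptions of (ii), these lower bounds are themselves feasible, which proves (ii).

For (i), fix three classes, and add the lower bounds on $u+w$ over the three choices of the class that plays the role of $l$. The sum is
$$\Big(\frac{C_{il}}{C_{ij}}+\frac{C_{ij}}{C_{il}}\Big)+\Big(\frac{C_{jl}}{C_{ji}}+\frac{C_{ji}}{C_{jl}}\Big)+\Big(\frac{C_{lj}}{C_{li}}+\frac{C_{li}}{C_{lj}}\Big)\ge6.$$
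Hence $\Pi\ge2$, and equality forces $C_{il}=C_{ij}$ for all distinct $i,j,l$. Conversely, if these equalities hold, then $u=w=1$ is always feasible.

We turn to the threshold. In terms of $c_j$, the three slopes (A.7) for class $j$ are $\gamma c_j-\gamma$, $c_j-\gamma$, and $(1-\gamma)c_j$.

Suppose that $\gamma\Pi\le1$ and that the loss is not 1-consistent at some $\mathbf P$. Since $\gamma\le1/2$, the function $\psi$ is not constant. Lemma A.4 gives a minimizer $\mathbf f$ whose largest score is attained at a non-Bayes class $j$. Let $i$ be a Bayes class. Lemma A.2 gives $f_j\ge f_i\ge a$. Since $2(a+1)>k$, a third class $l$ has $f_l<-1$. By (A.1), $c_j-\gamma\le\theta=\gamma c_l-\gamma$, so $c_i<c_j\le\gamma c_l$. Take the optimal $(u,w)$ for $(i,j,l)$ in (3.3). Using $u>0$ from (A.9), we reach the contradiction
$$c_l\le uc_i+wc_j<(u+w)c_j\le\Pi c_j\le\gamma\Pi c_l\le c_l.$$

Suppose next that $\gamma\Pi>1$, and let $(i,j,l)$ attain the maximum in (3.3). By linear programming duality, there are numbers $x_y\ge0$ with
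$$\sum_yx_yC_{yi}\le1,\qquad\sum_yx_yC_{yj}\le1,\qquad\sum_yx_yC_{yl}=\Pi.$$
Normalizing them gives a $\mathbf P$ with $\max(c_i,c_j)<\gamma c_l$. The columns of $C$ are distinct, so a small perturbation of $\mathbf P$ preserves this inequality and makes $c_1,\ldots,c_k$ distinct.

Let $b$ be the class of largest expected cost, and put $T=\{h:c_h<\gamma c_b\}$. Then $|T|\ge2$ and $b\notin T$. Set $f_h=a$ for $h\in T$ and $f_h=-1$ for $h\notin T\cup\{b\}$. The constraint gives $f_b+1=k-|T|(a+1)<0$. Let $\theta=\gamma c_b-\gamma$, which is the slope for class $b$ at $f_b$. For $h\in T$ we have $c_h-\gamma<\theta\le0\le(1-\gamma)c_h$. For $h\notin T\cup\{b\}$ we have $\gamma c_h-\gamma\le\theta\le c_h-\gamma$. Thus (A.1) holds and $\mathbf f$ is a minimizer. Its largest score is shared by the classes in $T$, at most one of which is Bayes. The loss is not Fisher consistent. □
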